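\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\title{Error Bounds for Cone-Convex Inclusions:\\ The Cones for Which the Abadie Condition Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inclusions $h(x)\in K$, where $K\subset\R^m$ is a closed convex cone and $h$ is a differentiable $K$-concave function. For polyhedral cones and for smooth cones, a local error bound is known to be equivalent to the Abadie constraint qualification near the reference point. We determine all cones for which this equivalence holds, allowing $h$ to be defined on a Banach space. These cones are described by a gap condition on their tangent cones. They include all amenable cones, all cones of dimension at most three, and all finite products of such cones. The same theorem identifies, for each exponent, the cones for which the Abadie condition yields a H\"older error bound. For analytic and for affine functions, we prove that the Abadie condition at a single point suffices exactly when the cone is amenable.
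\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and $K\subset\R^m$ a nonempty closed convex cone. A function $h:X\to\R^m$ is \emph{$K$-concave} if
\[
h\big((1-t)x+tu\big)-(1-t)h(x)-th(u)\in K\qquad\forall x,u\in X,\ \forall t\in[0,1].
\]
Such a function defines the cone-convex inclusion
\begin{equation}\label{inc}
h(x)\in K,
\end{equation}
with solution set $S:=\{x\in X: h(x)\in K\}$. We call $h$ \emph{admissible} if it is continuous and $K$-concave, $S\neq\emptyset$, and $h$ is G\^ateaux differentiable at every point of $S$. The set $S$ is then closed and convex.

Given $\theta\in(0,1]$, we say that \eqref{inc} has a \emph{local error bound of order $\theta$} at $\bar x\in S$ if, for some $\alpha>0$ and some neighborhood $U$ of $\bar x$,
\begin{equation}\label{eb}
d(x,S)\le\alpha\, d(h(x),K)^\theta\qquad\forall x\in U.
\end{equation}
The bound is \emph{global} if one can take $U=X$. When no order is mentioned, $\theta=1$.

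Two constraint qualifications will be used. For $x\in S$ put
\[
H(x):=h'(x)^*\big[N_K(h(x))\big],
\]
where $N$ stands for the normal cone. As in \cite{BD,HHTT}, the \emph{Abadie constraint qualification} (ACQ) at $x$ is the equality $H(x)=N_S(x)$. The \emph{weak ACQ} at $x$ is the equality $\cl H(x)=N_S(x)$. By polarity, the latter is the tangential condition $T_S(x)=h'(x)^{-1}[T_K(h(x))]$. We write ACQ$(\hat S)$ when the ACQ holds at all points of a set $\hat S\subset S$.

An error bound forces the ACQ at nearby solutions. For an arbitrary cone, Burke and Deng \cite[Theorem 2]{BD} showed that it is equivalent to the ACQ together with a uniform bound on the multipliers. The characterizations in \cite{ZN,WYZ} also contain a uniform constant. This extra requirement cannot always be removed. Bauschke, Borwein and Tseng \cite{BBT} found two cones in $\R^4$ that have the strong conical hull intersection property but are not boundedly linearly regular. If $K$ is their product and $h(x)=(x,x)$, then ACQ$(S)$ holds and there is no error bound at the origin.

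Li \cite{Li} proved that the extra requirement can be removed for finitely many differentiable convex inequalities; see \cite{NT} for related results in Banach spaces. His theorem was extended to polyhedral cones by Burke and Deng. Huy, Hung, Tuyen and Tuan then treated \emph{smooth} cones. These are the pointed closed convex cones with nonempty interior whose nonzero proper faces are rays and whose normal cones at nonzero boundary points are rays.

\begin{theorem}[{\cite[Theorem 3]{BD}, \cite[Theorem 4.1]{HHTT}}]\label{known}
Let $K$ be polyhedral or smooth, and let $h:\R^n\to\R^m$ be continuously differentiable and $K$-concave. Then \eqref{inc} has a local error bound at $\bar x\in S$ if and only if ${\rm ACQ}(S\cap U)$ holds for some neighborhood $U$ of $\bar x$.
\end{theorem}

This theorem does not apply to positive semidefinite matrices of order at least three, to a product of two non-polyhedral second-order cones, or to the exponential cone. For \emph{affine} $h$, error bounds over such cones have been obtained through facial reduction, starting with Louren\c{c}o's work on amenable cones \cite{Lou}; see also \cite{LLP,LRS,LRS2}. Those bounds need no constraint qualification and are in general not of order one. More recently, Chieu, Trang and Yen \cite{CTY} characterized local error bounds for a single affine second-order cone constraint by a constant rank condition.

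Our purpose is to find the exact class of cones for which the conclusion of Theorem~\ref{known} is true. The results are the following.

\medskip
$\bullet$ We introduce a property $(G_\theta)$ of the cone alone, called the \emph{tangent gap} when $\theta=1$. Amenable cones, cones of dimension at most three, and their finite products have a tangent gap. Among facially exposed cones, only the amenable ones have it. Every semialgebraic cone satisfies $(G_\theta)$ for some $\theta$.

\medskip
$\bullet$ The main result, Theorem~\ref{main}, states that the ACQ near a solution yields a local error bound of order $\theta$ for all admissible $h$ \emph{if and only if} $K$ satisfies $(G_\theta)$. Sufficiency holds in every Banach space and needs only the weak ACQ. Necessity already follows from $C^\infty$ functions of two variables. The case $\theta=1$ contains Theorem~\ref{known} and extends it to the largest possible class of cones.

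\medskip
$\bullet$ For analytic $h$, and in particular for affine $h$, the ACQ at one solution yields an error bound on every bounded set when $K$ is amenable. No other cone has this property. We also derive consequences for global error bounds.

\medskip
Section 2 fixes the notation and defines $(G_\theta)$, which is examined in Section 3. The main theorem is proved in Section 4. Section 5 treats analytic and affine inclusions and global bounds, and Section 6 concludes.

\section{Preliminaries}

The space $\R^m$ carries the Euclidean norm, and $\bar B$ is its closed unit ball. Open balls in $X$ are written $B(x,\delta)$. For a subspace $L\subset X$, its annihilator in the dual space $X^*$ is $L^\perp$. The relative interior and relative boundary of a convex set $C\subset\R^m$ are $\ri C$ and $\rbd C$. Standard facts of convex analysis are taken from \cite{Roc}.

If $C\subset\R^m$ is a closed convex cone with polar $C^\circ=\{y:\ip{y}{z}\le0\ \forall z\in C\}$, then
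\begin{equation}\label{dual}
d(w,C)=\max\{\ip{y}{w}: y\in C^\circ\cap\bar B\}.
\end{equation}
In particular, $d(w+k,K)\le d(w,K)$ for $k\in K$. The tangent cone at $z\in K$ is $T_K(z)=N_K(z)^\circ$, and
\begin{equation}\label{tan}
d(w,T_K(z))=\lim_{s\downarrow0}\frac{d(z+sw,K)}{s}=\inf_{s>0}\frac{d(z+sw,K)}{s}.
\end{equation}

A \emph{face} of $K$ is a nonempty convex cone $F\subset K$ such that $a,b\in K$ and $a+b\in F$ imply $a,b\in F$. Every face satisfies $F=K\cap\spn F$. For $e\in K$, let $F_e$ be the smallest face containing $e$. It is the only face having $e$ in its relative interior, and
\begin{equation}\label{normal}
F_e=\{z\in K: e-\lambda z\in K\text{ for some }\lambda>0\},\qquad N_K(e)=K^\circ\cap e^\perp=K^\circ\cap F_e^\perp .
\end{equation}
For each $e$ we fix $\rho_e>0$ with $e+\rho_e(\bar B\cap\spn F_e)\subset F_e$. Then
\begin{equation}\label{rho}
d(z-se,F_e)\ge\rho_e s\qquad\forall z\in\rbd F_e,\ \forall s\ge0.
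\end{equation}
Indeed, there is a unit vector $y\in F_e^\circ\cap\spn F_e$ orthogonal to $z$. Since $e+\rho_ey\in F_e$, we have $\ip{y}{e}\le-\rho_e$, and \eqref{dual} applies.

\begin{definition}[see \cite{Lou,LRS}]
A face $F$ of $K$ is \emph{amenable} if there is $\kappa>0$ such that $d(w,F)\le\kappa\,d(w,K)$ for all $w\in\spn F$. The cone $K$ is \emph{amenable} if all its faces are. It is \emph{facially exposed} if each face has the form $K\cap y^\perp$ with $y\in K^\circ$.
\end{definition}

Amenable cones are facially exposed \cite[Proposition 2.3]{LRS}. Polyhedral and symmetric cones are amenable \cite{Lou}. So are spectrahedral and homogeneous cones \cite[Corollary 3.5]{LRS}, and all hyperbolicity cones \cite{LRS2}.

For $e\in K$, define
\[
Z(e):=\{z\in F_e: -e\notin T_K(z)\}=\{z\in F_e:\ip{y}{e}<0\text{ for some }y\in N_K(z)\}.
\]
This set may be empty. It lies in $\rbd F_e$, and it is stable under multiplication by nonnegative scalars.

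\begin{definition}
Let $\theta\in(0,1]$. The cone $K$ satisfies $(G_\theta)$ if for every $e\in K$ there is $\gamma>0$ such that
\begin{equation}\label{G}
d(z-se,K)\ge\gamma s^{1/\theta}\qquad\forall z\in Z(e)\cap\bar B,\ \forall s\in[0,1].
\end{equation}
We say that $K$ has a \emph{tangent gap} if it satisfies $(G_1)$.
\end{definition}

By homogeneity, \eqref{G} extends to $z\in Z(e)\cap M\bar B$, $M\ge1$, with the constant
\begin{equation}\label{gammaM}
\gamma_M:=\gamma M^{1-1/\theta}.
\end{equation}
Hence $(G_\theta)$ does not depend on the choice of norm. The definition is related to the tangent cone conditions on faces in \cite{RT} and to the generalized amenability of \cite{LLP}. Its distinguishing feature is that only the points of $Z(e)$ are tested.

We shall use two classical theorems. The Bishop--Phelps theorem \cite{BP} concerns a closed convex subset $C$ of a real Banach space. It says that the points of $C$ at which some nonzero continuous linear functional attains its maximum over $C$ are dense in the boundary of $C$. Mirkil's theorem \cite{Mir} says that a closed convex cone in $\R^m$ is polyhedral if all its linear images are closed.

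\section{Properties of cones with a tangent gap}

The first statement explains the name.

\begin{proposition}\label{gap}
The cone $K$ has a tangent gap if and only if for every $e\in K$ there is $\gamma>0$ such that
\[
d(-e,T_K(z))\in\{0\}\cup[\gamma,\infty)\qquad\forall z\in F_e.
\]
In that case $d(z-se,K)\ge\gamma s$ for all $z\in Z(e)$ and all $s\ge0$.
\end{proposition}

\begin{proof}
Apply \eqref{tan} with $w=-e$, and note that $T_K(\lambda z)=T_K(z)$ for $\lambda>0$.
\end{proof}

\begin{proposition}\label{classes}
{\rm(i)} If every proper face of $K$ is amenable or polyhedral, then $K$ has a tangent gap. This applies to amenable cones, smooth cones, and cones of dimension at most three.

{\rm(ii)} If $K_1$ and $K_2$ satisfy $(G_\theta)$, then so does $K_1\times K_2$.
\end{proposition}

\begin{proof}
(i) Fix $e\in K$. The face $K$ is amenable with $\kappa=1$, so $F_e$ is amenable or polyhedral. In the first case, \eqref{rho} gives $d(z-se,K)\ge\rho_es/\kappa$ for all $z\in Z(e)$.

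In the second case, $F_e$ has finitely many faces. By \eqref{normal}, $T_K(z)$ depends only on $F_z$. Hence $d(-e,T_K(z))$ takes finitely many values for $z\in F_e$, and Proposition~\ref{gap} applies. The last assertion holds because closed convex cones of dimension at most two are polyhedral.

(ii) Let $e=(e_1,e_2)$ and $z=(z_1,z_2)\in Z(e)$. We have $F_e=F_{e_1}\times F_{e_2}$ and $T_{K_1\times K_2}(z)=T_{K_1}(z_1)\times T_{K_2}(z_2)$. Thus $z_i\in Z(e_i)$ for some $i$. It remains to observe that $d(z-se,K_1\times K_2)\ge d(z_i-se_i,K_i)$.
\end{proof}

\begin{proposition}\label{amen}
The cone $K$ is amenable if and only if it is facially exposed and has a tangent gap.
\end{proposition}

\begin{proof}
Necessity follows from Proposition~\ref{classes} and \cite[Proposition 2.3]{LRS}.

For sufficiency, take a face $F$, a point $e\in\ri F$, and $w\in\spn F\setminus F$. Let $s>0$ be the least number with $z:=w+se\in F$. Then $z\in\rbd F$, so $e\notin F_z$. Write $F_z=K\cap y^\perp$ with $y\in K^\circ$. Then $y\in N_K(z)$ and $\ip{y}{e}<0$, so $z\in Z(e)$. By Proposition~\ref{gap},
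\[
d(w,F)\le s\|e\|\le\gamma^{-1}\|e\|\,d(z-se,K)=\gamma^{-1}\|e\|\,d(w,K).\qedhere
\]
\end{proof}

The exponential cone has dimension three and is not facially exposed \cite{LLP}. So the cones with a tangent gap form a strictly larger class than the amenable cones. We turn to exponents below one.

\begin{proposition}\label{semi}
If $K$ is semialgebraic, then it satisfies $(G_{1/N})$ for some integer $N\ge1$.
\end{proposition}

\begin{proof}
We run the usual proof of the \L ojasiewicz inequality with $e$ as a parameter. For $s\in(0,1]$ and $e\in K$ with $Z(e)\ne\emptyset$, put
\[
\psi(e,s):=\inf\{d(z-se,K): z\in Z(e)\cap\bar B\}\le\|e\|.
\]
This function is nondecreasing in $s$. It is also positive. Indeed, $\bar B\cap\rbd F_e$ is compact, and for $z$ in this set $z-se$ belongs to $\spn F_e\setminus F_e$, hence not to $K$.

By \eqref{normal} and the Tarski--Seidenberg theorem, the graph of $\psi$ is described by sign conditions on finitely many nonzero polynomials $P_i(e,s,\tau)$. Let $N\geq1$ bound the sum of their degrees.

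Fix $e$, and let $P(s,\tau)$ be the product of those $P_i(e,\cdot,\cdot)$ that are not identically zero. Near a point where $P\ne0$, all the signs are constant. The graph of $\psi(e,\cdot)$ has empty interior in $\R^2$, so $P$ vanishes on it. Since $\psi>0$, we may divide $P$ by a power of $\tau$ and assume $P(\cdot,0)\not\equiv0$. There are then $c_1,c_2>0$ such that, for small $s>0$,
\[
c_1s^N\le|P(s,0)|=|P(s,0)-P(s,\psi(e,s))|\le c_2\psi(e,s).
\]
By monotonicity, \eqref{G} holds on all of $[0,1]$ with $\theta=1/N$ and some $\gamma>0$.
\end{proof}

In the next example the best exponent can be computed. The case $k=3$ shows that the dimension bound in Proposition~\ref{classes} is sharp.

\begin{example}\label{poly}
For $k\ge3$, let $K\subset\R^{k+1}$ be the cone of polynomials of degree at most $k$ that are nonnegative on $[0,1]$. \emph{Then $K$ satisfies $(G_\theta)$ if and only if $\theta\le2/k$.}

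Use the maximum norm on $[0,1]$, so that $d(p,K)=\max\{0,\max_{[0,1]}(-p)\}$. A polynomial $z\in F_e$ lies in $Z(e)$ exactly when
\begin{equation}\label{root}
z(a)=0<e(a)\quad\text{for some }a\in[0,1].
\end{equation}
Indeed, \eqref{root} gives $d(z-se,K)\ge se(a)$. If \eqref{root} fails and $\varepsilon>0$, then $\varepsilon-e$ is positive near the zeros of $z$ in $[0,1]$. So $z+s(\varepsilon-e)\in K$ for small $s>0$, and letting $\varepsilon\downarrow0$ gives $-e\in T_K(z)$.

Suppose $(G_\theta)$ holds. Take $e=t^{k-2}$ and $z=t^{k-2}(t-a)^2$ with $0<a<1$. Then $z\in Z(e)$ and $\|z\|\le1$. Letting $a\downarrow0$ in \eqref{G}, we find
\[
\gamma s^{1/\theta}\le\max_{t\in[0,1]}t^{k-2}(s-t^2)\le s^{k/2}.
\]
Hence $\theta\le2/k$.

Conversely, fix $e\in K\setminus\{0\}$; the set $Z(0)$ is empty. Write $e=qe_1$, where all roots of $q$ lie in $[0,1]$ and $\mu:=\min_{[0,1]}e_1>0$. Put $j=\deg q$. By \eqref{normal}, each $z\in F_e$ factors as $z=qz_1$ with $z_1\ge0$ on $[0,1]$. The map $z\mapsto z_1$ is linear, so $|z_1''|\le C$ on $[0,1]$ whenever $\|z\|\le1$, with $C>0$ depending only on $e$.

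Let such a $z$ satisfy \eqref{root}, and let $s\in(0,1]$. If $z=0$, then $d(z-se,K)=s\|e\|$. If $a\in\{0,1\}$, then $d(z-se,K)\ge se(a)$, and $e(a)$ is one of at most two positive numbers.

Otherwise $a$ is a multiple root of $z_1\ne0$. Then $j\le k-2$ and $z_1(t)\le C(t-a)^2$ on $[0,1]$. Put $\eta=\min\{1/2,\sqrt{\mu/(2C)}\}$. We have $se_1-z_1\ge\mu s/2$ on an interval $I\subset[0,1]$ of length $\eta\sqrt s$ with endpoint $a$. Rescaling $I$ to $[0,1]$ and comparing the leading coefficient with the maximum norm gives $\max_Iq\ge c(\eta\sqrt s)^j$, where $c>0$ depends only on $q$. Therefore
\[
d(z-se,K)\ge\tfrac12c\mu\eta^js^{1+j/2}\ge\tfrac12c\mu\eta^js^{k/2}.
\]
\end{example}

\section{Local Error Bounds for Cone-Convex Inclusions}

Throughout this section, $K$ is an arbitrary closed convex cone and $h:X\to\R^m$ is admissible. Let $V$ be the closed affine hull of $S$, let $L:=V-V$, and let $\bd_VS$ be the boundary of $S$ in $V$. Put
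\[
r(x):=d(h(x),K).
\]
The $K$-concavity of $h$ means that $\ip{y}{h(\cdot)}$ is convex for every $y\in K^\circ$. By \eqref{dual}, the continuous function $r$ is convex, hence locally Lipschitz. If $x\in S$ and $y\in N_K(h(x))$, then $\ip{y}{h(x)}=0$, and the gradient inequality gives
\begin{equation}\label{grad}
\ip{h'(x)^*y}{u-x}\le\ip{y}{h(u)}\le\|y\|\,r(u)\qquad\forall u\in X.
\end{equation}
Thus $H(x)\subset N_S(x)$, and the ACQ holds automatically at interior points of $S$. Note also that $L^\perp\subset N_S(x)$ for every $x\in S$.

Five lemmas precede the main theorem. The first is the well-known necessity of the ACQ (cf. \cite{BD}).

\begin{lemma}\label{nec}
Suppose $d(\cdot,S)\le\alpha r$ on an open set $U$, and let $x\in S\cap U$. Then every $v\in N_S(x)$ with $\|v\|\le1$ equals $h'(x)^*y$ for some $y\in N_K(h(x))$ with $\|y\|\le\alpha$. In particular, ${\rm ACQ}(S\cap U)$ holds.
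\end{lemma}

\begin{proof}
For $w\in X$ and small $s>0$, we have $s\ip{v}{w}\le d(x+sw,S)\le\alpha r(x+sw)$. Divide by $s$ and let $s\downarrow0$. By \eqref{tan} and \eqref{dual},
\[
\ip{v}{w}\le\alpha\,d\big(h'(x)w,T_K(h(x))\big)=\max\{\ip{h'(x)^*y}{w}: y\in N_K(h(x))\cap\alpha\bar B\}.
\]
The set $h'(x)^*[N_K(h(x))\cap\alpha\bar B]$ is convex and compact, so it contains $v$ by weak$^*$ separation.
\end{proof}

Next we pass to the smallest face containing $h(S)$, as is done in facial reduction \cite{BW}.

\begin{lemma}\label{face}
There is a face $F$ of $K$ such that $h(S)\subset F$ and $S_0:=\{x\in S: h(x)\in\ri F\}$ is dense in $S$. Moreover, $h'(x)^*(F^\perp)\subset L^\perp$ for all $x\in S$.
\end{lemma}

\begin{proof}
Choose $x'\in S$ for which $F:=F_{h(x')}$ has the largest dimension. Let $x\in S$, $0<t<1$, and $x_t=(1-t)x+tx'$. Since $h(x_t)\in(1-t)h(x)+th(x')+K$, the face $F_{h(x_t)}$ contains $h(x)$ and $h(x')$. It therefore contains $F$, and equals $F$ by maximality. So $h(x)\in F$ and $x_t\in S_0$, while $x_t\to x$ as $t\downarrow0$.

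If $y\in F^\perp$, then $\ip{y}{h(\cdot)}$ vanishes on $S$. Differentiating at $x$ along the segment from $x$ to $u\in S$ gives $\ip{h'(x)^*y}{u-x}=0$. Hence $h'(x)^*y\in L^\perp$.
\end{proof}

The symbols $F$ and $S_0$ keep this meaning from now on. The distance to $S$ will be estimated in two steps: first to $V$, and then inside $V$.

\begin{lemma}\label{toV}
If $L^\perp\subset H(x_0)$ for some $x_0\in S$, then there is $c>0$ such that $d(u,V)\le c\,r(u)$ for all $u\in X$.
\end{lemma}

\begin{proof}
The space $L^\perp$ lies in the range of $h'(x_0)^*$, so it has a finite basis $v_1,\dots,v_l$. Write $\pm v_i=h'(x_0)^*y_i^\pm$ with $y_i^\pm\in N_K(h(x_0))$. By \eqref{grad},
\[
|\ip{v_i}{u-x_0}|\le\max\{\|y_i^+\|,\|y_i^-\|\}\,r(u).
\]
The Hahn--Banach theorem gives $d(u,V)=\max\{\ip{v}{u-x_0}: v\in L^\perp,\ \|v\|\le1\}$. The coordinates of these vectors $v$ in the basis are bounded, and the claim follows.
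\end{proof}

The second step uses the segment argument that Robinson \cite{Rob} applied to a Slater point.

\begin{lemma}\label{exit}
Let $x_0\in S$, $e=h(x_0)$, and $p\in V\setminus S$. There is $t\in(0,1]$ such that $x:=(1-t)p+tx_0$ belongs to $\bd_VS$ and
\[
d(p,S)\le t\|p-x_0\|,\qquad d(h(x)-te,K)\le r(p).
\]
\end{lemma}

\begin{proof}
Take the least $t\in[0,1]$ for which $x\in S$. Then $t>0$, $x\in\bd_VS$, and $\|p-x\|=t\|p-x_0\|$. By $K$-concavity, $h(x)-te\in(1-t)h(p)+K$. Hence $d(h(x)-te,K)\le(1-t)r(p)$.
\end{proof}

The last lemma links the Abadie condition to the set $Z(e)$.

\begin{lemma}\label{key}
Let $U$ be open, and suppose that the weak ACQ holds at every point of $S\cap U$. Let $x_0\in S_0\cap U$ and $e=h(x_0)$. Then:

{\rm(i)} $H(x_0)=L^\perp$;

{\rm(ii)} $h(x)\in\cl Z(e)$ for every $x\in U\cap\bd_VS$.
\end{lemma}

\begin{proof}
(i) We have $F=F_e$, so $N_K(e)\subset F^\perp$ by \eqref{normal}. Lemma~\ref{face} and the weak ACQ give
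\[
H(x_0)\subset L^\perp\subset N_S(x_0)=\cl H(x_0).
\]
Thus $\cl H(x_0)=L^\perp$. A finite-dimensional convex set has the same relative interior as its closure \cite[Theorem 6.3]{Roc}. Therefore $H(x_0)=L^\perp$.

(ii) Apply the Bishop--Phelps theorem to $S-x_0$ in the Banach space $L$, and extend the supporting functionals to $X$. This gives points $x^k\in S\cap U$ with $x^k\to x$ and $N_S(x^k)\not\subset L^\perp$. (In finite dimensions one can take $x^k=x$.)

Since $L^\perp$ is closed, the weak ACQ at $x^k$ provides $y^k\in N_K(h(x^k))$ with $h'(x^k)^*y^k\notin L^\perp$. By Lemma~\ref{face}, $y^k\notin F^\perp$. As $y^k\in K^\circ$, formula \eqref{normal} shows that $\ip{y^k}{e}<0$. Also $h(x^k)\in F_e$, so $h(x^k)\in Z(e)$. Now let $k\to\infty$.
\end{proof}

\begin{theorem}\label{main}
Let $K\subset\R^m$ be a closed convex cone and $\theta\in(0,1]$. The following statements are equivalent.

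{\rm(a)} $K$ satisfies $(G_\theta)$.

{\rm(b)} For every Banach space $X$, every admissible $h:X\to\R^m$, and every $\bar x\in S$, if the weak ACQ holds at all points of $S$ near $\bar x$, then \eqref{inc} has a local error bound of order $\theta$ at $\bar x$.

{\rm(c)} For every $K$-concave $C^\infty$ function $h:\R^2\to\R^m$ satisfying $h(0)=0$ and ${\rm ACQ}(S)$, the inclusion \eqref{inc} has a local error bound of order $\theta$ at $0$.
\end{theorem}

\begin{proof}
Statement (c) is a special case of (b), so two implications remain.

\medskip
\noindent\textbf{Part 1. (a) implies (b).}
Choose $U=B(\bar x,\delta)$, $M\ge1$ and $\ell>0$ so that the weak ACQ holds on $S\cap U$ and so that, on $U$, we have $\|h\|<M$, $r\le1$, and $r$ is $\ell$-Lipschitz. By Lemma~\ref{face} there is $x_0\in S_0\cap U$. Put $e=h(x_0)$. Lemmas~\ref{key}(i) and \ref{toV} give $c>0$ with
\begin{equation}\label{s1}
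d(u,V)\le c\,r(u)\qquad\forall u\in X.
\end{equation}

If $x\in U\cap\bd_VS$, then by Lemma~\ref{key}(ii) the point $h(x)$ is a limit of points of $Z(e)\cap M\bar B$. With $\gamma_M$ as in \eqref{gammaM}, it follows that
\[
d(h(x)-te,K)\ge\gamma_Mt^{1/\theta}\qquad\forall t\in[0,1].
\]
Let $p\in(V\cap U)\setminus S$, and take $t$ and $x$ from Lemma~\ref{exit}. Since $U$ is convex, $x\in U$, and so $\gamma_Mt^{1/\theta}\le r(p)$. Also $\|p-x_0\|\le2\delta$. Consequently,
\begin{equation}\label{s2}
d(p,S)\le2\delta\gamma_M^{-\theta}r(p)^\theta\qquad\forall p\in V\cap U.
\end{equation}

Now let $u\in B(\bar x,\delta/3)$, and choose $p\in V$ with $\|u-p\|\le2d(u,V)$. Since $\bar x\in V$, we have $\|p-\bar x\|\le3\|u-\bar x\|<\delta$. By \eqref{s1}, $\|u-p\|\le2c\,r(u)$, and hence $r(p)\le(1+2c\ell)r(u)$. Using \eqref{s2} and $r(u)\le1$, we obtain
\[
d(u,S)\le\|u-p\|+d(p,S)\le\big(2c+2\delta\gamma_M^{-\theta}(1+2c\ell)^\theta\big)\,r(u)^\theta .
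\]

\medskip
\noindent\textbf{Part 2. (c) implies (a).}
Suppose that, for some $e\in K$, no $\gamma>0$ satisfies \eqref{G}. We construct a function that violates (c). Along the boundary of its solution set, it will visit a sequence of rays in $Z(e)$, returning to the vertex of $K$ between visits.

For each $k\ge1$, choose a nonzero $C^\infty$ function $\phi_k:\R\to[0,\infty)$, supported in $(\frac1{k+1},\frac1k)$, such that
\[
|\phi_k^{(j)}|\le2^{-k}\rho_e\qquad(0\le j\le k+1).
\]
Fix $a_k$ with $\beta_k:=\phi_k(a_k)>0$. The failure of \eqref{G} then provides $z^k\in Z(e)\cap\bar B$ and $s_k\in(0,1]$ with
\begin{equation}\label{bad}
d(z^k-s_ke,K)<\frac1k\,\beta_k^{1/\theta-1}s_k^{1/\theta}.
\end{equation}
Define
\[
g(t):=\sum_{k\ge1}\phi_k(t)z^k,\qquad h(x_1,x_2):=(x_2-x_1^2)\,e+g(x_1).
\]
The series and each of its termwise derivatives converge uniformly. So $h$ is $C^\infty$, and $h(0)=0$. The supports of the $\phi_k$ are disjoint, so $g(t)$ is always a nonnegative multiple of some $z^k$. Thus $g(t)\in Z(e)$ for all $t\in\R$.

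\emph{Concavity.} We have $g''(t)\in\rho_e(\bar B\cap\spn F_e)$, so $2e-g''(t)\in K$. For $y\in K^\circ$, the Hessian of $\ip{y}{h(\cdot)}$ is diagonal, with entries $-\ip{y}{2e-g''(x_1)}\ge0$ and $0$. Hence $h$ is $K$-concave.

\emph{The solution set.} If $x_2\ge x_1^2$, then $h(x)\in K$. If $x_2<x_1^2$, then $h(x)\notin K$, because $-e\notin T_K(g(x_1))$. So $S=\{x: x_2\ge x_1^2\}$.

\emph{The Abadie condition.} Only boundary points $x=(t,t^2)$ need to be checked. There $h(x)=g(t)\in Z(e)$, so some $y\in N_K(h(x))$ has $\ip{y}{e}<0$. This number is the second coordinate of $h'(x)^*y$. Thus $H(x)$ is a nonzero subcone of the ray $N_S(x)$, and the two coincide.

\emph{Failure of the bound.} The points $x^k:=(a_k,a_k^2-\beta_ks_k)$ tend to $0$. The set $S$ lies above the tangent line to the parabola at $(a_k,a_k^2)$, and $0<a_k<1$. Hence $d(x^k,S)\ge\beta_ks_k/\sqrt5$. On the other hand, \eqref{bad} gives
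\[
r(x^k)=\beta_k\,d(z^k-s_ke,K)<\frac1k(\beta_ks_k)^{1/\theta}.
\]
So \eqref{eb} would imply $1/\sqrt5\le\alpha k^{-\theta}$ for all large $k$, which is impossible.
\end{proof}

Taking $\theta=1$ and using Lemma~\ref{nec}, we obtain the announced extension of Theorem~\ref{known}.

\begin{corollary}\label{lip}
Let $K$ have a tangent gap, let $h$ be admissible, and let $\bar x\in S$. The following are equivalent:

{\rm(i)} \eqref{inc} has a local error bound at $\bar x$;

{\rm(ii)} the ACQ holds at all points of $S$ near $\bar x$;

{\rm(iii)} the weak ACQ holds at all points of $S$ near $\bar x$.

\noindent If $K$ has no tangent gap, then {\rm(ii)} does not imply {\rm(i)}, even for $C^\infty$ functions on $\R^2$.
\end{corollary}

By Proposition~\ref{classes}, the equivalence holds for every finite product of polyhedral, smooth, positive semidefinite, hyperbolicity, exponential and three-dimensional power cones. By Proposition~\ref{amen}, it holds for a facially exposed cone exactly when that cone is amenable.

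By Proposition~\ref{semi}, each semialgebraic cone has an exponent $\theta>0$ for which statement (b) of Theorem~\ref{main} is true. This exponent is independent of $X$ and $h$, and $h$ need not be semialgebraic. For the cone of Example~\ref{poly}, the best exponent is $2/k$.

The hypotheses on $h$ matter even for $K=\R^2_+$.

\begin{example}\label{ex}
(i) \emph{The ACQ at $\bar x$ alone is not enough.} Let $\chi$ be a convex nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,0]$, and let $h(x)=(x_2,-\chi(x_1^2-x_2))$. Then $h$ is admissible, $S=\{x_2\ge x_1^2\}$, and $H(0)=\{0\}\times\R_-=N_S(0)$. But $H(t,t^2)=\{0\}\ne N_S(t,t^2)$ for $t\ne0$. By Lemma~\ref{nec}, there is no local error bound at $0$.

(ii) \emph{Concavity cannot be dropped.} For $h(x)=(x_1^2-x_2,-x_1^2x_2)$ we have $S=\{x_2\le0\}$ and $H(x)=N_S(x)$ for all $x\in S$. At $x=(t,t^2)$, however, $d(x,S)=t^2$ and $r(x)=t^4$.
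\end{example}

\section{Global Error Bounds for Analytic and Affine Inclusions}

From here on $X=\R^n$. We first show that, over an amenable cone, the situation of Example~\ref{ex}(i) cannot occur for analytic functions.

\begin{theorem}\label{one}
For a closed convex cone $K\subset\R^m$, the following are equivalent.

{\rm(a)} $K$ is amenable.

{\rm(b)} For every $n$ and every real-analytic admissible $h:\R^n\to\R^m$, the ACQ at one point of $S$ implies that, for each bounded set $D$, there is $\alpha>0$ with $d(x,S)\le\alpha\,d(h(x),K)$ for all $x\in D$.

{\rm(c)} For every $n$ and every affine $h(x)=Ax+b$ on $\R^n$, the ACQ at one point of $S$ implies that there is $\alpha>0$ with
\[
d(x,S)\le\alpha(1+\|x\|)\,d(Ax+b,K)\qquad\forall x\in\R^n.
\]
\end{theorem}

\begin{proof}
Assume (a). Let $h$ be analytic and admissible, and let the ACQ hold at $\hat x\in S$. Then $L^\perp\subset N_S(\hat x)=H(\hat x)$, so Lemma~\ref{toV} gives $d(\cdot,V)\le c\,r$.

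For $y\in F^\perp$, the analytic function $\ip{y}{h(\cdot)}$ vanishes on $S$. Since $S$ has nonempty interior in $V$, it vanishes on $V$. Therefore $h(V)\subset\spn F$. By continuity, every point of $S_0$ is then interior to $S$ in $V$. In other words, $h(\bd_VS)\subset\rbd F$.

Fix $x_0\in S_0$, put $e=h(x_0)$, and let $\kappa$ be an amenability constant of $F=F_e$. For $p\in V\setminus S$, take $t$ and $x$ from Lemma~\ref{exit}. By \eqref{rho},
\[
\rho_et\le d(h(x)-te,F)\le\kappa\,d(h(x)-te,K)\le\kappa\,r(p).
\]
So $d(p,S)\le\kappa\rho_e^{-1}\|p-x_0\|\,r(p)$ for all $p\in V$.

Let $\ell_R$ be a Lipschitz constant of $r$ on $B(x_0,R)$. For $u$ in this ball, let $p$ be its orthogonal projection onto $V$. Then $\|p-x_0\|\le\|u-x_0\|$ and $\|u-p\|\le c\,r(u)$. Hence
\[
d(u,S)\le\big(c+\kappa\rho_e^{-1}(1+c\ell_R)\|u-x_0\|\big)\,r(u).
\]
This proves (b). If $h$ is affine, one can take $\ell_R=\|A\|$ for all $R$, which proves (c).

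Conversely, assume (b) or (c). The zero face, if it is a face, is trivially amenable. Let $E\neq\{0\}$ be a face of $K$, and let $h$ be the embedding of $\spn E$ into $\R^m$. Its solution set is $E$, which has interior points in $\spn E$, and the ACQ holds at those points. Thus $d(w,E)\le\kappa\,d(w,K)$ for some $\kappa$ and all $w\in\bar B\cap\spn E$. By homogeneity, $E$ is amenable.
\end{proof}

\begin{corollary}
Let $K$ be amenable and $A:\R^n\to\R^m$ linear. The inclusion $Ax\in K$ has a global error bound if and only if $A^*(K^\circ)$ is closed.
\end{corollary}

\begin{proof}
Here $N_S(0)=\cl A^*(K^\circ)$, so closedness is the ACQ at $0$. Apply Lemma~\ref{nec} in one direction, and Theorem~\ref{one} with homogeneity in the other.
\end{proof}

For a single second-order cone, this corollary is contained in \cite{CTY}. Criteria for the closedness of $A^*(K^\circ)$ are given in \cite{Pat}.

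The next result extends the equivalence in \cite[Theorem 5.2]{HHTT}, where $K$ is smooth, $h$ is affine, and ${\rm Im}\,A\cap K=\{0\}$. The passage from local to global bounds follows the idea of recession cores in \cite{ZN}.

\begin{theorem}
Let $K$ have a tangent gap and let $h:\R^n\to\R^m$ be admissible. Suppose that $S=Q+C$, where $Q$ is compact and $C$ is a closed convex cone. Then \eqref{inc} has a global error bound if and only if ${\rm ACQ}(S)$ holds. For $h(x)=Ax+b$, the assumption on $S$ is satisfied if ${\rm Im}\,A\cap K=\{0\}$ or $b\in{\rm Im}\,A$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{nec}. Assume ACQ$(S)$. By Corollary~\ref{lip} and compactness, $d(\cdot,S)\le\alpha r$ on an open set containing $Q$, for some $\alpha>0$.

Let $u\notin S$, and write its projection onto $S$ as $x=q+w$ with $q\in Q$ and $w\in C$. Put $v=(u-x)/\|u-x\|\in N_S(x)$. Since $x\pm w\in S$, we have $\ip{v}{w}=0$, and hence $v\in N_S(q)$. By Lemma~\ref{nec}, $v=h'(q)^*y$ with $y\in N_K(h(q))$ and $\|y\|\le\alpha$. Then \eqref{grad} gives $d(u,S)=\ip{v}{u-q}\le\alpha r(u)$.

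Finally, let $h$ be affine. If ${\rm Im}\,A\cap K=\{0\}$, then the recession cone of $S$ is $C={\rm Ker}\,A$, and we may take $Q=S\cap C^\perp$. If $b\in{\rm Im}\,A$, then $S$ is a translate of the cone $A^{-1}(K)$.
\end{proof}

Some restriction on $S$ is needed for every non-polyhedral cone. This is a short consequence of Mirkil's theorem. It also shows that the factor $1+\|x\|$ in Theorem~\ref{one}(c) can be deleted only for polyhedral cones.

\begin{proposition}
The condition ${\rm ACQ}(S)$ implies a global error bound for all feasible affine inclusions $Ax+b\in K$ if and only if $K$ is polyhedral.
\end{proposition}

\begin{proof}
For polyhedral $K$, the bound is Hoffman's \cite{Hof}. Otherwise $K^\circ$ is not polyhedral, and Mirkil's theorem gives a linear map $A$ for which $A^*(K^\circ)$ is not closed. Take $b\in\ri K$. Then $Ax+b\in K$ satisfies ACQ$(S)$ by \cite[Theorem 23.9]{Roc}.

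Suppose this inclusion has a global error bound with constant $\alpha$. Fix $x$, apply the bound at $\lambda x$, and divide by $\lambda>0$. We obtain a point $x_\lambda$ with
\[
Ax_\lambda+b/\lambda\in K,\qquad\|x-x_\lambda\|\le\alpha\,d(Ax+b/\lambda,K).
\]
Taking a cluster point as $\lambda\to\infty$ yields $d(x,A^{-1}(K))\le\alpha\,d(Ax,K)$. By Lemma~\ref{nec}, $A^*(K^\circ)=N_{A^{-1}(K)}(0)$. This set is closed, a contradiction.
\end{proof}

\section{Conclusions}

What the Abadie constraint qualification yields is determined by the geometry of the cone. Imposed near a solution, it characterizes local error bounds for all differentiable $K$-concave functions exactly when $K$ has a tangent gap. It gives bounds of order $\theta$ exactly under $(G_\theta)$. Imposed at a single solution, it suffices for all analytic functions exactly when $K$ is amenable.

The counterexamples in Theorem~\ref{main} are $C^\infty$ but not analytic. We have not determined the class of cones that arises when statement (b) of that theorem is restricted to affine or to analytic functions.

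\begin{thebibliography}{99}

\bibitem{BBT} Bauschke, H.H., Borwein, J.M., Tseng, P.: Bounded linear regularity, strong CHIP, and CHIP are distinct properties. J. Convex Anal. 7, 395--412 (2000)

\bibitem{BP} Bishop, E., Phelps, R.R.: The support functionals of a convex set. Proc. Sympos. Pure Math. 7, 27--35 (1963)

\bibitem{BW} Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. 83, 495--530 (1981)

\bibitem{BD} Burke, J.V., Deng, S.: Weak sharp minima revisited, Part III: error bounds for differentiable convex inclusions. Math. Program. 116, 37--56 (2009)

\bibitem{CTY} Chieu, N.H., Trang, N.T.Q., Yen, N.T.H.: Revisiting the constant-rank constraint qualification for second-order cone programs. arXiv:2604.00365 (2026)

\bibitem{Hof} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263--265 (1952)

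\bibitem{HHTT} Huy, N.Q., Hung, N.H., Tuyen, N.V., Tuan, H.N.: Error bounds for a class of cone-convex inclusion problems. arXiv:2502.04716 (2025)

\bibitem{Li} Li, W.: Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. SIAM J. Optim. 7, 966--978 (1997)

\bibitem{LLP} Lindstrom, S.B., Louren\c{c}o, B.F., Pong, T.K.: Error bounds, facial residual functions and applications to the exponential cone. Math. Program. 200, 229--278 (2023)

\bibitem{Lou} Louren\c{c}o, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. 186, 1--48 (2021)

\bibitem{LRS} Louren\c{c}o, B.F., Roshchina, V., Saunderson, J.: Amenable cones are particularly nice. SIAM J. Optim. 32, 2347--2375 (2022)

\bibitem{LRS2} Louren\c{c}o, B.F., Roshchina, V., Saunderson, J.: Hyperbolicity cones are amenable. Math. Program. 204, 753--764 (2024)

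\bibitem{Mir} Mirkil, H.: New characterizations of polyhedral cones. Canad. J. Math. 9, 1--4 (1957)

\bibitem{NT} Ngai, H.V., Th\'era, M.: Error bounds for convex differentiable inequality systems in Banach spaces. Math. Program. 104, 465--482 (2005)

\bibitem{Pat} Pataki, G.: On the closedness of the linear image of a closed convex cone. Math. Oper. Res. 32, 395--412 (2007)

\bibitem{Rob} Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control 13, 271--273 (1975)

\bibitem{Roc} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{RT} Roshchina, V., Tun\c{c}el, L.: Facially dual complete (nice) cones and lexicographic tangents. SIAM J. Optim. 29, 2363--2387 (2019)

\bibitem{WYZ} Wei, Z., Yao, J.-C., Zheng, X.Y.: Strong Abadie CQ, ACQ, calmness and linear regularity. Math. Program. 145, 97--131 (2014)

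\bibitem{ZN} Zheng, X.Y., Ng, K.F.: Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. SIAM J. Optim. 18, 437--460 (2007)

\end{thebibliography}

\end{document}
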